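\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{How Many Groups? A Public Goods Game with Position Uncertainty and Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the public goods game with position uncertainty, placing players in groups raises the rate of return at which trigger strategies sustain contribution. We show that groups become an advantage when each player, independently and privately, may be unable to contribute. Let $\lambda$ be the expected number of such dropouts. If players move one at a time, every symmetric monotone equilibrium with contributions needs a return of at least $\lambda$, whatever the sample size. With any fixed number of groups, three or more, a return of order $\sqrt\lambda$ suffices as $\lambda\to\infty$. Symmetric monotone equilibria reach this order only if the number of groups stays bounded. We then allow all group sizes, disclosure rules and Nash equilibria, and characterize the attainable expected contributions exactly. When each player is able with probability $p\ge1/2$, the least return that supports any contribution is asymptotic to $\sqrt{\lambda/p}\,/\alpha$, where $\alpha=0.6388\ldots$. Above this threshold we give the limit of the largest attainable share of contributions.

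\medskip
\noindent\textbf{Keywords}: Public Goods, Position Uncertainty, Groups, Noise, Information Design, Optimal Stopping.

\noindent\textbf{JEL Codes}: C72, D82, H41
\end{abstract}

\section{Introduction}

A self-interested player may pay for a public good if she expects those who come after her to follow her example. Gallice and Monz\'on (2019) show that this motive can sustain full contribution in a one-shot game when players do not know their place in the sequence. Anwar, Bruno and SenGupta (2022) extend the mechanism to players who move in groups and see the total contributed by the most recent groups. With $N$ players, groups of size $n$ and samples of $m\ge2$ groups, the trigger strategy needs a rate of return
\begin{equation}\label{eq:old}
r\ge \frac{2N}{N-n(m+1)+2}
\end{equation}
(Anwar, Bruno, Foucart and SenGupta, 2025). The right side increases with $n$, so on this measure groups are a cost.

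In this paper we ask whether groups can instead lower the return needed for contribution, and if so, how many groups there should be. We make one change to the game. Each player is unable to contribute with probability $\varepsilon$, and others cannot tell such a \emph{dropout} from a free-rider. We write $p=1-\varepsilon$, and $\lambda=\varepsilon N$ for the expected number of dropouts.

Crowd-funding, which motivates the group model, illustrates the question. A group consists of the donors who arrive between two updates of the campaign page, so the platform chooses the number of groups when it chooses how often to update. Among thousands of donors, some will have no money that week. A sample with missing contributions is then an ordinary event, and a rule that punishes every such sample soon ends the campaign.

We obtain three sets of results. The first two concern symmetric equilibria of the group game. We call an equilibrium monotone if seeing more contributions never makes a player less likely to contribute.
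\begin{enumerate}
\item[(i)] Without groups, a monotone equilibrium with contributions needs $r\ge\lambda$, however long the sample. The same is true, for every group size, of the pure and mixed strategies of Anwar et al.\ (2022). If $n$ and $m$ are bounded, a return linear in $\lambda$ is needed even without monotonicity (Theorem~\ref{thm:linear}).
\item[(ii)] With a fixed number $b\ge3$ of groups, strategies that tolerate a quota of defections need a return of order only $\sqrt\lambda$. Among monotone equilibria with groups of a given size $n\ge2$, they minimize the required return up to an absolute constant factor. No monotone equilibrium retains the order $\sqrt\lambda$ if $b\to\infty$ (Theorem~\ref{thm:groups}).
\item[(iii)] Over all ways of grouping and informing the players, and all Nash equilibria, the attainable expected contributions are described by one inequality for a stopped random walk (Theorem~\ref{thm:exact}). As $\lambda\to\infty$ this gives the sharp threshold $r\sim1.565\ldots\times\sqrt{\lambda/p}$, and the largest share of contributions above it (Theorem~\ref{thm:limit}).
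\end{enumerate}
For a fixed dropout rate the contrast is large. Monotone play by single players needs a marginal per capita return $r/N$ of at least $\varepsilon$ in a population of any size. With three groups, any fixed $r/N\in(0,1)$ supports contribution by almost all able players once $N$ is large.

Our results belong to the literature on position uncertainty. In the papers above, to our knowledge, mistakes enter only as small perturbations. Nishihara (1997), Gershkov and Szentes (2009) and Doval and Ely (2020) also obtain incentives by hiding the order of moves. Our quota makes each group play a threshold game like that of Palfrey and Rosenthal (1984).

We also use ideas from repeated games and from work on pivotal players. That delayed information can improve incentives is due to Abreu, Milgrom and Pearce (1991); see also the review strategies of Radner (1985). Our Lemma~\ref{lem:top} adapts the best-continuation argument used for strongly symmetric equilibria, and Theorem~\ref{thm:groups}(ii) is a counterpart of the tail-test bounds of Sannikov and Skrzypacz (2007) and Sugaya and Wolitzky (2026). Those papers have long-lived players who know the date. Here each player moves once, the horizon is finite, and incentives hold only on average over positions. The square-root order for the influence of noisy individuals is known from Fudenberg, Levine and Pesendorfer (1998) and Al-Najjar and Smorodinsky (2000), and Sugaya and Wolitzky (2023) prove an anti-folk theorem for public goods when some players never contribute. Theorems~\ref{thm:exact} and~\ref{thm:limit} go beyond bounds of this kind by giving a necessary and sufficient condition, the sharp constant and a rule that attains it. The Brownian stopping problem that appears in the limit, and its constant, are classical (Chernoff and Ray, 1965; Miroshnichenko, 1975). We verify what we need of it directly.

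Section~2 sets out the model. Section~3 treats symmetric groups first, and then asymmetric groups with general disclosure. Section~4 concludes. Proofs not given in the text are in the Appendix.

\section{The Model for Groups with Dropouts}

We follow Anwar et al.\ (2022). Nature splits $N=nb$ players uniformly at random into a sequence of $b\ge3$ groups of size $n$, and does not reveal the result. Groups move in order, and the members of a group simultaneously choose to contribute one unit ($C$) or to defect ($D$). Let $g_t$ be the total of Group $t$ and $G=\sum_tg_t$. A player receives $rG/N$, less $1$ if she contributes, where $1<r<N$. Before moving, Group $t$ sees the sample
\[
\zeta=(\zeta',\zeta'')=\Big(\min\{m,t-1\},\ \sum_{k=\max\{1,t-m\}}^{t-1}g_k\Big).
\]

When her group is called, each player privately learns whether she is \emph{able}. She is able with probability $p=1-\varepsilon$, independently of everything else, and otherwise she must play $D$. We assume $0<\varepsilon\le1/2$ throughout. Limits as $\lambda=\varepsilon N\to\infty$ are taken along arbitrary sequences of pairs $(N,\varepsilon)$, so $\varepsilon$ may be fixed or may vanish.

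In Sections~\ref{sec:small} and~\ref{sec:quota}, an \emph{equilibrium} is a sequential equilibrium (Kreps and Wilson, 1982) in which all players use the same strategy. We write $\sigma(\zeta)$ for the probability that an able player contributes. An equilibrium is
\begin{itemize}
\item \emph{active} if $\E G>0$;
\item \emph{monotone} if $\sigma(\zeta',\zeta'')$ is nondecreasing in $\zeta''$;
\item \emph{all-or-nothing} if $\sigma(m,\zeta'')$ is the same for all $\zeta''<mn$.
\end{itemize}
The pure and mixed strategies of Gallice and Monz\'on (2019) and Anwar et al.\ (2022) contribute after a sample without defections, and forgive all other samples with one fixed probability, possibly zero. They are monotone and all-or-nothing.

The \emph{share} of an equilibrium is $\E G/(pN)$. A player's \emph{influence} is the expected increase in $G$, her own unit included, when she plays $C$ instead of $D$. Contributing is optimal exactly when her influence is at least $N/r$.

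Throughout, $F\sim\Bin(n,\varepsilon)$ and $F'\sim\Bin(n-1,\varepsilon)$. These are the numbers of dropouts in a group and among a player's fellow members. We write $\Phi$ for the standard normal distribution function.

\section{Results}

\subsection{Single players, small groups and all-or-nothing strategies}\label{sec:small}

We begin with the cases in which the return must grow linearly with the number of dropouts.

\begin{theorem}[Linear returns]\label{thm:linear}
Consider an active equilibrium, for any $n$, $b$ and $m$.
\begin{enumerate}
\item[(i)] If it is monotone, and either $n=1$ or it is all-or-nothing, then $r\ge\lambda$.
\item[(ii)] Whether or not it is monotone, $r\ge\dfrac{\lambda}{2n(n+1)^m}$.
\end{enumerate}
\end{theorem}

To see the reason for (i), take $n=1$ and a player who sees no defection. Good news cannot improve this sample, so her incentive must come from punishment. A defection has to destroy $N/r$ contributions, and it occurs by accident with probability $\varepsilon$. The expected loss per player is $\lambda/r$, and this cannot exceed the one unit that a player is able to add.

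The bound in (i) is asymptotically sharp. For $n=1$ and $m=2$, the strategy of contributing unless a defection is seen is an equilibrium once $r\ge(1+o(1))\lambda$. We check this after the proof of the theorem.

\subsection{Symmetric groups with quotas}\label{sec:quota}

Let $m=1<n$ and $1\le d\le n-1$. The \emph{quota strategy} $\sigma_d$ contributes in the first group, and in a later group it contributes exactly when the sample shows fewer than $d$ defections. Put
\[
\delta_d=\Pr(F\ge d),\qquad \pi_d=\Pr(F'=d-1),\qquad
S_b(q)=\sum_{j=0}^{b-2}q^j,\qquad R_b(q)=\frac{S_b'(q)}{S_b(q)} .
\]

\begin{proposition}[Quota strategies with $m=1<n$]\label{prop:quota}
The strategy $\sigma_d$ is an equilibrium if and only if
\[
r\ge r_d:=\frac{N}{1+np\,\pi_d\,R_b(1-\delta_d)} .
\]
Its share is $\frac1b\sum_{j=0}^{b-1}(1-\delta_d)^j$.
\end{proposition}

\begin{proof}
Every sample has positive probability, so Bayes' rule determines beliefs. Suppose a player sees at least $d$ defections. Her $n-1\ge d$ fellow members defect, so her influence is $1$ and she prefers $D$.

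Suppose instead that she sees fewer than $d$, and put $q=1-\delta_d$. She is pivotal with probability $\pi_d$, so in Group $t$ her influence is $1+np\,\pi_d\sum_{j=0}^{b-t-1}q^j$. Her belief about $t\in\{2,\dots,b\}$ is $q^{t-2}/S_b(q)$. Since
\[
\sum_{t=2}^bq^{t-2}\sum_{j=0}^{b-t-1}q^j=\sum_{l=0}^{b-3}(l+1)q^l=S_b'(q),
\]
her expected influence is $N/r_d$. A member of Group 1 has at least this much influence. Finally, the able members of Group $t$ contribute with probability $q^{t-1}$.
\end{proof}

With $d=1$ and $\varepsilon\to0$ we recover \eqref{eq:old} at $m=1$. Write $r_Q=\min_dr_d$ for the return needed by the best quota, and define
\[
c_b=\frac1{\sqrt b}\,\max_{z\in\R}\ \Phi'(z)\,R_b(\Phi(z))>0 .
\]

\begin{theorem}[The number of groups]\label{thm:groups}
\leavevmode
\begin{enumerate}
\item[(i)] Let $n\ge2$. If an active monotone equilibrium exists for some sample size $m$, then $r\ge r_Q/72$.
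\item[(ii)] Let $\lambda\ge1$. For all $n$, $b$ and $m$, an active monotone equilibrium requires
\[
\frac{\lambda}{r}\le\sqrt{\frac{2p\lambda\log b}{b}}+\log\lambda+5 .
\]
\item[(iii)] For fixed $b$, as $\lambda\to\infty$,
\[
r_Q\sim\frac1{c_b}\sqrt{\frac\lambda p}.
\]
If also $r/\sqrt\lambda\to\infty$, there are quota equilibria whose share tends to $1$. The constants satisfy $c_b\sim\sqrt{2\log b/b}$ as $b\to\infty$.
\end{enumerate}
In particular, if $\lambda\to\infty$ and active monotone equilibria exist with $r=O(\sqrt\lambda)$, then the number of groups stays bounded.
\end{theorem}

Within a large group, a lucky stretch of players offsets an unlucky one before anyone reacts. Only the fluctuation in the number of dropouts then matters, and it has square-root size. A long sample of single players does not have this effect, because they see the good luck as it accumulates and stop contributing. Too many groups also fail, since each test must then be passed almost surely and a player is rarely pivotal. By (iii), the constant $2$ in (ii) cannot be reduced.

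Since $c_b\to0$, some finite $b$ maximizes $c_b$, and it depends on neither $N$ nor $\varepsilon$. The following numerical values, which no proof uses, point to eleven groups and a return of about $3.25\sqrt{\lambda/p}$.
\[
\begin{array}{c|ccccccc}
b&3&8&10&11&12&20&100\\\hline
c_b&0.159&0.302&0.3073&0.3079&0.3076&0.294&0.200
\end{array}
\]

\begin{example}
Let $N=11{,}000$ and $\varepsilon=0.01$. Single players need $r\ge110$ in any active monotone equilibrium. With eleven groups of $1{,}000$ and $d=12$ we have $\delta_d\approx0.303$ and $\pi_d\approx0.114$, so $r_d\approx33.4$.
\end{example}

\subsection{Asymmetric groups and general disclosure}

We now drop symmetry, monotonicity and the sampling rule. A \emph{protocol} splits the $N$ players into a sequence of groups of arbitrary, possibly random, sizes. Just before a player moves, it sends her a private message from a finite set. The message may depend on the order of play, on earlier actions and messages, and on the protocol's own randomization. The protocol does not observe who is able. The game of Section~2 and its version with asymmetric groups are special cases.

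Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(p)$ variables, and put $M_k=\sum_{j\le k}(\xi_j-p)$. If $k$ players try to contribute, $M_k$ is the excess of their total over its mean. By a \emph{stopping time} we mean a possibly randomized stopping time $T$ of this walk with values in $\{0,\dots,N\}$.

Each stopping time defines a \emph{closing protocol}. Players are called one at a time in uniformly random order. The protocol reads their actions as $\xi_1,\xi_2,\dots$, tells the first $T$ players ``open'', and tells the rest ``closed''. It reveals nothing else.

\begin{theorem}[All protocols]\label{thm:exact}
A number is the expected total contribution in some Nash equilibrium of some protocol if and only if it equals $p\,\E T$ for a stopping time $T$ with
\begin{equation}\label{eq:luck}
\E\sum_{k=0}^{T-1}M_k\ \ge\ \Big(\frac\lambda r-\varepsilon\Big)\,\E T .
\end{equation}
For such a $T$, contributing exactly when told ``open'' is a sequential equilibrium of the closing protocol. Hence some protocol has a Nash equilibrium with $\E G>0$ if and only if
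\[
r\ge r^*:=\frac{\lambda}{\varepsilon+A},\qquad\text{where}\quad A=\max_{T:\ \E T>0}\frac{\E\sum_{k<T}M_k}{\E T}.
\]
\end{theorem}

Condition \eqref{eq:luck} says that the average player who finds the campaign open must find it at least $\lambda/r-\varepsilon$ units ahead of its expected path. The ratio $A$ is a finite-horizon index of the type studied by Gittins (1979).

To state the limit, let $\alpha=0.6388\ldots$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:alpha}
\alpha^3\,\Phi(\alpha)=(1-\alpha^2)\,\Phi'(\alpha).
\end{equation}
For a standard normal $Z$ put $J_k(y)=\E(Z-y)_+^k$, and define
\[
f(y)=y+\frac{J_3(y)}{3J_2(-\alpha)}\quad\text{for }y>-\alpha,\qquad f(y)=0\quad\text{for }y\le-\alpha .
\]

\begin{theorem}[Sharp threshold and largest share]\label{thm:limit}
As $\lambda\to\infty$,
\[
r^*\sim\frac1\alpha\sqrt{\frac\lambda p}.
\]
If also $\sqrt{\lambda/p}\,/r\to\kappa\in(0,\alpha)$, then the largest share over all protocols and Nash equilibria converges to
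\[
e(\kappa)=\min_{y>-\kappa}\frac{f(y)}{y+\kappa}\in(0,1).
\]
Both limits are approached, for suitable constants $y$, by the protocols that close the first time the total of the first $k$ players is at most
\begin{equation}\label{eq:boundary}
pk-\sqrt{p\lambda}\,\Big(y+\alpha\sqrt{1-k/N}\Big).
\end{equation}
\end{theorem}

Numerically, the largest share is about $60\%$ at $r=2.8\sqrt{\lambda/p}$ and about $94\%$ at $r=11\sqrt{\lambda/p}$. Eleven groups, each seeing only the previous total, need roughly twice the return $r^*$.

\section{Remarks}

When dropouts are numerous, the comparison suggested by \eqref{eq:old} is reversed. Among monotone equilibria, a bounded number of large groups needs a return of order $\sqrt\lambda$, while single players need one of order $\lambda$. No protocol improves on the order achieved by three groups. Likewise, Theorems~\ref{thm:groups} and~\ref{thm:limit} show that, as $\lambda\to\infty$, a share tending to one is attainable if and only if $r/\sqrt\lambda\to\infty$, and that three equal groups then attain it.

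Theorems~\ref{thm:exact} and~\ref{thm:limit} place no restriction on strategies, but our comparison across numbers of groups does. Without monotonicity we have only the general bound $r\ge r^*$ and Theorem~\ref{thm:linear}(ii), which weakens as the sample grows. A non-monotone strategy might use a long sample to store information. We leave the following open.

\begin{question}
Is there an absolute constant $c>0$ such that every active equilibrium with $n=1$ satisfies $r\ge c\lambda$, for every sample size $m$?
\end{question}

\section*{References}
\begin{enumerate}
\item Abreu, D., Milgrom, P., \& Pearce, D. (1991). Information and timing in repeated partnerships. \emph{Econometrica}, 59.
\item Al-Najjar, N. I., \& Smorodinsky, R. (2000). Pivotal players and the characterization of influence. \emph{Journal of Economic Theory}, 92.
\item Anwar, C. M. S., Bruno, J., Foucart, R., \& SenGupta, S. (2025). Efficient public good provision between and within groups. \emph{Games and Economic Behavior}, 150.
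\item Anwar, C. M. S., Bruno, J., \& SenGupta, S. (2022). A group public goods game with position uncertainty. arXiv:2210.08328.
\item Chernoff, H., \& Ray, S. N. (1965). A Bayes sequential sampling inspection plan. \emph{Annals of Mathematical Statistics}, 36.
\item Doval, L., \& Ely, J. C. (2020). Sequential information design. \emph{Econometrica}, 88.
\item Fudenberg, D., Levine, D. K., \& Pesendorfer, W. (1998). When are nonanonymous players negligible? \emph{Journal of Economic Theory}, 79.
\item Gallice, A., \& Monz\'on, I. (2019). Co-operation in social dilemmas through position uncertainty. \emph{Economic Journal}, 129.
\item Gershkov, A., \& Szentes, B. (2009). Optimal voting schemes with costly information acquisition. \emph{Journal of Economic Theory}, 144.
\item Gittins, J. C. (1979). Bandit processes and dynamic allocation indices. \emph{Journal of the Royal Statistical Society, Series B}, 41.
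\item Kreps, D. M., \& Wilson, R. (1982). Sequential equilibria. \emph{Econometrica}, 50.
\item Miroshnichenko, T. P. (1975). Optimal stopping of the integral of a Wiener process. \emph{Theory of Probability and Its Applications}, 20.
\item Nishihara, K. (1997). A resolution of $N$-person prisoners' dilemma. \emph{Economic Theory}, 10.
\item O'Donnell, R., \& Servedio, R. A. (2007). Learning monotone decision trees in polynomial time. \emph{SIAM Journal on Computing}, 37.
\item Palfrey, T. R., \& Rosenthal, H. (1984). Participation and the provision of discrete public goods: A strategic analysis. \emph{Journal of Public Economics}, 24.
\item Radner, R. (1985). Repeated principal-agent games with discounting. \emph{Econometrica}, 53.
\item Sannikov, Y., \& Skrzypacz, A. (2007). Impossibility of collusion under imperfect monitoring with flexible production. \emph{American Economic Review}, 97.
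\item Sugaya, T., \& Wolitzky, A. (2023). Bad apples in symmetric repeated games. \emph{Theoretical Economics}, 18.
\item Sugaya, T., \& Wolitzky, A. (2026). Repeated games with many players. Manuscript, April 2026.
\end{enumerate}

\section{Appendix: Proofs}

We use the following standard identity. If $K\sim\Bin(n,\rho)$ and $K'\sim\Bin(n-1,\rho)$, then for any function $v$,
\begin{equation}\label{eq:cov}
\Cov(v(K),K)=n\rho(1-\rho)\,\E[v(K'+1)-v(K')].
\end{equation}
It follows by writing $K$ as a sum of $n$ Bernoulli variables.

Fix an active equilibrium $\sigma$ of the game of Section~2, and let $G'=\sum_{t>m}g_t$. Then $\E G'>0$. Otherwise the last group that contributes with positive probability has a position $t\le m$, which its members know. Take a sample of positive probability at which they may contribute. Both actions of a member have positive probability there, since she may be unable. So no later group contributes after either action, and her influence is $1<N/r$, a contradiction.

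For $t>m$, call $W_t=(g_{t-m},\dots,g_{t-1})$ the \emph{window}. The windows form a time-homogeneous Markov chain. At window $s$ each player contributes with probability $\rho(s)=p\,\sigma(m,s_1+\dots+s_m)$. Let $V_t(s)$ be the expected value of $g_t+\dots+g_b$ when the chain starts from $W_t=s$, with $V_{b+1}=0$. Running the chain for one more period adds a nonnegative amount, so
\begin{equation}\label{eq:time}
V_t(s)\ge V_{t+1}(s).
\end{equation}
Put $v(k)=V_{t+1}(s_2,\dots,s_m,k)$, and let $K,K'$ be as in \eqref{eq:cov} with $\rho=\rho(s)$. Writing $\phi_t(s)$ for the influence of a member of Group $t$ at window $s$, we have
\begin{equation}\label{eq:rec}
V_t(s)=n\rho(s)+\E v(K),\qquad \phi_t(s)=1+\E[v(K'+1)-v(K')].
\end{equation}

\begin{lemma}\label{lem:top}
If $\sigma$ is monotone, there is a nondecreasing $L:\{0,\dots,n\}\to[0,b]$ with $L(0)=0$ and $\E L(F)\le1$ such that
\[
\frac Nr\le1+np\,\E[L(F'+1)-L(F')].
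\]
If $\sigma$ is also all-or-nothing, then $L$ is constant on $\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
Let $x=\sigma(m,mn)$. Monotonicity and $\E G'>0$ give $x>0$. The sample $(m,mn)$ reveals that the window is $\bar s=(n,\dots,n)$. Whatever the player believes about her position, sequential rationality therefore gives some $t>m$ with $\phi_t(\bar s)\ge N/r$. Take $v,K,K'$ as in \eqref{eq:rec} for this $t$ and $s=\bar s$.

Since $\sigma$ is monotone, two copies of the chain started from coordinatewise ordered windows can be coupled to stay ordered. So $v$ is nondecreasing. Also $0\le v\le bnpx$, because $\rho\le px$ at every window. By \eqref{eq:time} and \eqref{eq:rec},
\begin{equation}\label{eq:burn}
npx+\E v(K)=V_t(\bar s)\ge V_{t+1}(\bar s)=v(n).
\end{equation}

Let $w(a)=\E v(K_a)$ with $K_a\sim\Bin(a,x)$. This is the continuation value when $a$ members are able. Define
\[
L(j)=\frac{w(n)-w(n-j)}{npx}.
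\]
Then $L$ is nondecreasing, $L(0)=0$ and $L\le b$. As $w(n)\le v(n)$ and $\E w(n-F)=\E v(K)$, inequality \eqref{eq:burn} gives $\E L(F)\le1$. Next, $w(a+1)-w(a)=x\,\E[v(K_a+1)-v(K_a)]$. Averaging over $a=n-1-F'$ gives
\[
np\,\E[L(F'+1)-L(F')]=\E[v(K'+1)-v(K')]=\phi_t(\bar s)-1 .
\]

Finally, suppose $\sigma$ is all-or-nothing. All values $g_t<n$ induce the same behavior while Group $t$ is sampled, and $g_t$ is not seen afterwards. So $v$, and hence $w$, is constant on $\{0,\dots,n-1\}$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:linear}.}

\smallskip
(i) In both cases the function $L$ of Lemma~\ref{lem:top} is constant on $\{1,\dots,n\}$, so $\E[L(F'+1)-L(F')]=p^{n-1}L(1)$. Also $1\ge\E L(F)\ge n\varepsilon p^{n-1}L(1)$. Hence $N/r\le1+p/\varepsilon=1/\varepsilon$.

\smallskip
(ii) All sums over $t$ run from $m+1$ to $b$. Put
\[
\rho_t=\rho(W_t),\quad Y_t=V_t(W_t),\quad \bar Y_t=\E[Y_{t+1}\mid W_t]=Y_t-n\rho_t,\quad \Delta_t=Y_{t+1}-\bar Y_t .
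\]
All positions are equally likely a priori. So for each sample $\zeta=(m,\zeta'')$ with $\sigma(\zeta)>0$, optimality gives
\[
\sum_t\E\big[\mathbf 1\{\text{Group $t$ sees }\zeta\}\,(\phi_t(W_t)-N/r)\big]\ge0 .
\]
Multiply by $np\,\sigma(\zeta)$ and add over these samples. Using \eqref{eq:cov}, $1-\rho_t\ge\varepsilon$ and $|g_t-n/2|\le n/2$, we get
\begin{equation}\label{eq:agg}
\Big(\frac Nr-1\Big)\E G'\le\sum_t\E\Big[\frac{\Delta_t\,(g_t-n/2)}{1-\rho_t}\Big]\le\frac n{2\varepsilon}\sum_t\E|\Delta_t| .
\end{equation}

We bound the last sum by a discrete version of Tanaka's local time formula. Let $\Lambda=(n+1)^m$ be the number of windows. List the values of $V_t$, with multiplicity, as $y_t^1\le\dots\le y_t^\Lambda$, and let $a_t^i=(y_t^i+y_t^{i+1})/2$ for $i<\Lambda$. By \eqref{eq:time}, $a_t^i$ is nonincreasing in $t$. For real $a$ define
\[
\Gamma_t(a)=\E[(Y_{t+1}-a)_+\mid W_t]-(\bar Y_t-a)_+\ \ge0 .
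\]
We have $(\bar Y_t-a_{t+1}^i)_+\ge(Y_t-a_t^i)_+-n\rho_t$ and $Y_{b+1}=a_{b+1}^i=0$. Telescoping gives
\begin{equation}\label{eq:local}
\sum_t\E\,\Gamma_t(a_{t+1}^i)\le\sum_t\E[n\rho_t]=\E G'\qquad\text{for each }i<\Lambda .
\end{equation}

Now condition on $W_t$. Choose $i$ with $y_{t+1}^i\le\bar Y_t\le y_{t+1}^{i+1}$, and put $a=a_{t+1}^i$. Suppose first that $a\ge\bar Y_t$. Any value $y>\bar Y_t$ of $Y_{t+1}$ is at least $y_{t+1}^{i+1}$, so $y-a\ge(y-\bar Y_t)/2$. Therefore
\[
\Gamma_t(a)\ge\tfrac12\E[(\Delta_t)_+\mid W_t]=\tfrac14\E[\,|\Delta_t|\mid W_t].
\]
If $a<\bar Y_t$, then $\Gamma_t(a)=\E[(a-Y_{t+1})_+\mid W_t]$, and the mirror argument gives the same bound. Thus
\[
\E[\,|\Delta_t|\mid W_t]\le4\sum_{i<\Lambda}\Gamma_t(a_{t+1}^i).
\]
Combining this with \eqref{eq:agg} and \eqref{eq:local}, and dividing by $\E G'>0$, gives $\lambda/r\le\varepsilon+2n(\Lambda-1)\le2n\Lambda$. \hfill$\square$

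\medskip
\noindent\textbf{Sharpness of Theorem~\ref{thm:linear}(i).}
Let $n=1$ and $m=2$, and let players contribute unless they see a defection. Every sample has positive probability. A player who sees a defection infers that her immediate predecessor defected. Her successor will see this too, so her influence is $1$. A player in position $t$ who sees no defection has influence $(1-p^{N-t+1})/\varepsilon$, which decreases in $t$. At the sample $(2,2)$, position $t\ge3$ has weight proportional to $p^{t-3}$, so the expected influence is
\[
\frac1\varepsilon-\frac{(N-2)p^{N-2}}{1-p^{N-2}}=\frac{1-o(1)}\varepsilon\qquad(\lambda\to\infty).
\]
The strategy is therefore an equilibrium once $r\ge(1+o(1))\lambda$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:groups}.}

\smallskip
(i) Let
\[
\Pi=\max_{1\le d\le n}\frac{np\,\pi_d}{\delta_d+1/b},
\]
where $\delta_n=\varepsilon^n$ and $\pi_n=\varepsilon^{n-1}$. Take $L$ from Lemma~\ref{lem:top}, and put $\ell_d=L(d)-L(d-1)\ge0$. Then $\sum_d\ell_d\delta_d=\E L(F)\le1$ and $\sum_d\ell_d\le b$. Hence
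\begin{equation}\label{eq:Pi}
\frac Nr\le1+np\sum_d\ell_d\pi_d\le1+\Pi\sum_d\ell_d(\delta_d+1/b)\le1+2\Pi .
\end{equation}

We now bound $N/r_Q$ from below. Let $q=1-\delta\in(0,1)$, $h=b-2$ and $U=\sum_{j<h}q^j$. Then $S_b(q)\le2U$. Also
\[
S_b'(q)=\sum_{i,j\ge0,\ i+j<h}q^{i+j}\ge U^2/2,
\]
because $(i,j)\mapsto(h-1-i,h-1-j)$ sends each remaining term of $U^2$ to a larger term of this sum. Since $q^h\le1/(1+h\delta)$ and $h\ge b/3$,
\[
R_b(q)\ge\frac U4=\frac{1-q^h}{4\delta}\ge\frac1{4(\delta+1/h)}\ge\frac1{12(\delta+1/b)} .
\]
The value $d=n$ is not an admissible quota. However,
\[
\pi_{n-1}=(n-1)\frac p\varepsilon\,\pi_n,\qquad \delta_{n-1}+\frac1b\le(n+1)\frac p\varepsilon\Big(\delta_n+\frac1b\Big),
\]
so the term $d=n$ in $\Pi$ is at most three times the term $d=n-1$. Thus $N/r_Q\ge1+\Pi/36$. With \eqref{eq:Pi} this gives $N/r\le72N/r_Q$.

\smallskip
(ii) Put $X=F-n\varepsilon$, which has variance $\beta=p\lambda/b$. Lemma~\ref{lem:top} and \eqref{eq:cov} give
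\[
\lambda/r\le\varepsilon+\E[L(F)X].
\]
Let $\ell=\E L(F)\le1$, which is positive because $r<N$. For $\eta>0$, apply Jensen's inequality under the density $L(F)/\ell\le b/\ell$, and then Bennett's bound on the moment generating function:
\[
\frac\eta\ell\,\E[L(F)X]\le\log\Big(\frac b\ell\,\E e^{\eta X}\Big)\le\log\frac b\ell+\beta(e^\eta-1-\eta).
\]
As $b\ge3$, the function $\ell\log(b/\ell)$ increases on $(0,1]$. Therefore
\begin{equation}\label{eq:chernoff}
\frac\lambda r\le\varepsilon+\frac{\log b+\beta(e^\eta-1-\eta)}\eta .
\end{equation}
If $b\le\lambda^2$, take $1/\eta=1/3+\sqrt{\beta/(2\log b)}$ and use $e^\eta-1-\eta\le\eta^2/(2-2\eta/3)$. The right side of \eqref{eq:chernoff} is then at most $\varepsilon+\sqrt{2\beta\log b}+\frac13\log b$, and $\frac13\log b\le\log\lambda$. If $b>\lambda^2$, take $\eta=\frac12\log b$. Then $\beta e^\eta\le1$, and the right side is at most $\varepsilon+2+2/\log b<5$. This proves (ii).

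\smallskip
(iii) Let $z_d=(d-n\varepsilon)/\sqrt\beta$. For fixed $b$ we have $\beta\to\infty$. The central and local limit theorems for the binomial distribution give, uniformly in $d$,
\[
1-\delta_d=\Phi(z_d)+o(1),\qquad \sqrt\beta\,\pi_d=\Phi'(z_d)+o(1).
\]
By Proposition~\ref{prop:quota}, $\lambda/r_d=\varepsilon+\beta\pi_dR_b(1-\delta_d)$. As $R_b$ is continuous on $[0,1]$,
\[
\frac{\sqrt{\lambda/p}}{r_d}=\frac{\Phi'(z_d)R_b(\Phi(z_d))}{\sqrt b}+o(1),
\]
again uniformly in $d$. Every real $z$ is a limit of points $z_d$ with $1\le d\le n-1$, which gives the formula for $r_Q$.

If $r/\sqrt\lambda\to\infty$, then for each fixed $z$ the quotas with $z_d\to z$ are eventually equilibria. Their share tends to $\frac1b\sum_{j<b}\Phi(z)^j$, which is arbitrarily close to $1$ for large $z$.

Applying (ii) at $r=r_Q$ and letting $\lambda\to\infty$ gives $c_b\le\sqrt{2\log b/b}$. For the reverse bound, choose $z$ with $1-\Phi(z)=\delta:=\log b/b$. As $b\to\infty$ we have $z\sim\sqrt{2\log b}$ and
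\[
R_b(1-\delta)=\frac1\delta-\frac{(b-1)(1-\delta)^{b-2}}{1-(1-\delta)^{b-1}}\sim\frac1\delta .
\]
Since $\Phi'(z)\ge z\delta$, it follows that $c_b\ge(1-o(1))\sqrt{2\log b/b}$.

The last sentence of the theorem follows on dividing (ii) by $\sqrt\lambda$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:exact}.}

\smallskip
Fix a protocol and a strategy profile. Number the players in order of play, breaking ties within a group by name. Let $\omega$ collect the order and all the randomization of the protocol and the players. Let $\theta_j$ indicate that the $j$th player is able, and let $x_j$ indicate that she is \emph{willing}, that is, would contribute if able. The $\theta_j$ are independent Bernoulli$(p)$ variables, independent of $\omega$. Each $x_j$ is a function of $(\omega,\theta_1,\dots,\theta_{j-1})$. We have $G=\sum_jx_j\theta_j$. Put $T=\sum_jx_j$.

List the abilities of the willing players in order as $\xi_1,\dots,\xi_T$, and continue the list with fresh Bernoulli$(p)$ variables. Whether a player is willing is decided before her ability is drawn. So the $\xi_k$ are independent Bernoulli$(p)$ variables, and the event $\{T>k\}$ is decided before $\xi_{k+1}$ is drawn. Thus $T$ is a stopping time, and
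\[
M_T=\sum_jx_j(\theta_j-p),\qquad G=pT+M_T .
\]
Optional stopping gives $\E M_T=0$, $\E M_T^2=p\varepsilon\,\E T$ and
\[
\E[TM_T]=\sum_{k=0}^{N-1}\E[\mathbf 1\{T>k\}M_T]=\E\sum_{k<T}M_k .
\]
In particular $\E G=p\,\E T$.

We next write total influence as a covariance, as O'Donnell and Servedio (2007) do for decision trees. Let $G^{j,1}$ and $G^{j,0}$ be the values of $G$ when $\theta_j$ is replaced by $1$ and by $0$. They are equal when $x_j=0$, because the protocol does not observe abilities. None of $G^{j,1}$, $G^{j,0}$ and $x_j$ depends on $\theta_j$. Hence
\[
\E[G-G^{j,0}]=p\,\E[x_j(G^{j,1}-G^{j,0})]=\frac1\varepsilon\,\E[G\,x_j(\theta_j-p)].
\]
If a player deviates to ``always $D$'' and is placed $j$th, the total becomes $G^{j,0}$. Summed over all players, the ex ante loss from this deviation is therefore
\begin{equation}\label{eq:loss}
\frac rN\sum_j\E[G-G^{j,0}]-\E G=\frac r\lambda\,\E[GM_T]-p\,\E T
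=\frac{rp}\lambda\Big(\E\sum_{k<T}M_k-\Big(\frac\lambda r-\varepsilon\Big)\E T\Big).
\end{equation}
In a Nash equilibrium this is nonnegative, which is \eqref{eq:luck}.

Conversely, let $T$ satisfy \eqref{eq:luck}. In its closing protocol, let able players contribute exactly when told ``open''. The number of willing players is then $T$, so $\E G=p\,\E T$. After ``closed'' all later messages are ``closed'', so $D$ is optimal under any belief. If $\E T=0$ there is nothing more to check. Otherwise ``open'' has positive probability, and $C$ is optimal there exactly when the deviation to ``always $D$'' is unprofitable ex ante. By symmetry, each player's loss from that deviation is $1/N$ times \eqref{eq:loss}, which is nonnegative. So the profile is a sequential equilibrium with any consistent beliefs.

Every stopping time is a mixture of finitely many non-randomized ones, so the maximum defining $A$ is attained. The formula for $r^*$ follows. \hfill$\square$

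\medskip
For Theorem~\ref{thm:limit}, put $\nu=\sqrt{p\lambda}$ and $X_k=M_k/\nu$. The increments of $X$ have mean $0$, variance $1/N$ and absolute value at most $1/\nu$. For a stopping time $T$ write
\[
I(T)=\frac1N\,\E\sum_{k<T}X_k,\qquad H(T)=\frac{\E T}N .
\]
The share is $H(T)$, and \eqref{eq:luck} reads
\begin{equation}\label{eq:scaled}
I(T)\ge\kappa_N\,H(T),\qquad\text{where}\quad\kappa_N=\frac{\sqrt{\lambda/p}}r-\frac\varepsilon\nu .
\end{equation}
Define $u(y,h)=h^{3/2}f(y/\sqrt h)$ for $h>0$.

\begin{lemma}\label{lem:stop}
Let $\lambda\to\infty$.
\begin{enumerate}
\item[(a)] For each fixed $\eta>0$, uniformly over $y\in\R$ and stopping times $T$,
\[
I(T)+(y-o(1))\,H(T)\le u(y,1+\eta).
\]
\item[(b)] Fix $y>-\alpha$. Let $T_y$ be the first $k\le N$ with $y+X_k\le-\alpha\sqrt{1-k/N}$, or $N$ if there is none. Then $H(T_y)\to f'(y)>0$ and $I(T_y)\to f(y)-yf'(y)$.
\end{enumerate}
\end{lemma}

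\begin{proof}
We first record the properties of $u$. At the point $-\alpha$, integration by parts gives
\[
J_1=\alpha\Phi(\alpha)+\Phi'(\alpha),\qquad J_2=(1+\alpha^2)\Phi(\alpha)+\alpha\Phi'(\alpha),\qquad J_3=\alpha J_2+2J_1 .
\]
So \eqref{eq:alpha} says that $J_1(-\alpha)=\alpha J_2(-\alpha)$, and hence $J_3(-\alpha)=3\alpha J_2(-\alpha)$. Let $c=1/J_2(-\alpha)$. In the region $y>-\alpha\sqrt h$ we have $u=yh+\frac c3\E(\sqrt hZ-y)_+^3$, and the expectation solves the heat equation. In this region, therefore,
\[
u_y=h\big(1-cJ_2(y/\sqrt h)\big),\qquad \tfrac12u_{yy}=c\sqrt h\,J_1(y/\sqrt h),\qquad u_h=y+\tfrac12u_{yy}.
\]
The identities at $-\alpha$ show that $u$, $u_y$ and $u_h$ vanish on the curve $y=-\alpha\sqrt h$. Below the curve $u=0$ and $y<0$. It follows that:
\begin{itemize}
\item $u$ is $C^1$ and nonnegative, and $u_y$ is locally Lipschitz in $y$;
\item $0<f'<1$ and $f''>0$ on $(-\alpha,\infty)$;
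\item $\frac12u_{yy}\le u_h-y$ everywhere off the curve;
\item $u_h$ is uniformly continuous on $\R\times[\eta,1+\eta]$, since it is continuous and has bounded derivatives on each side of the curve.
\end{itemize}

(a) Let $\chi$ be an increment of $X$, and let $h$ and $h'=h-1/N$ lie in $[\eta,1+\eta]$. Taylor's formula with integral remainder gives, for every $z\in\R$,
\[
\E u(z+\chi,h')-u(z,h')\le\frac1N\sup_{|z'-z|\le1/\nu}\big(u_h(z',h')-z'\big).
\]
Also $u(z,h')-u(z,h)=-u_h(z,h'')/N$ for some $h''\in[h',h]$. By the uniform continuity of $u_h$,
\[
\E u(z+\chi,h')-u(z,h)\le\frac{-z+o(1)}N,
\]
uniformly in $z$ and $h$. Apply this on the event $\{T>k\}$, with $z=y+X_k$ and $h=1+\eta-k/N$. Summing over $k$ and using $u\ge0$ at time $T$ gives (a).

(b) By Donsker's theorem for triangular arrays, $X_{\lfloor Nt\rfloor}$ converges in law on $[0,1]$ to a Brownian motion $B$. Let $\tau$ be the first $t$ with $y+B_t\le-\alpha\sqrt{1-t}$, or $1$ if there is none. On $\{\tau<1\}$, the path almost surely crosses this smooth curve immediately after $\tau$. Hence
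\[
\Big(\frac{T_y}N,\ \frac1N\sum_{k<T_y}X_k\Big)\longrightarrow\Big(\tau,\ \int_0^\tau B_t\,dt\Big)\quad\text{in law}.
\]
Both coordinates are bounded in $L^2$, so their means converge as well.

Before $\tau$, It\^o's formula shows that $u(y+B_t,1-t)$ has drift $-(y+B_t)$ and that $u_y(y+B_t,1-t)$ has drift $-1$. We have $0\le u_y(z,h)\le h$ and $0\le u(z,h)\le h(|z|+\alpha)$ for $h\le1$. So both processes are dominated by an integrable variable and tend to $0$ as $t\uparrow\tau$. Therefore
\[
\E\int_0^\tau(y+B_t)\,dt=u(y,1)=f(y),\qquad \E\tau=u_y(y,1)=f'(y),
\]
which gives (b).
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:limit}.}

\smallskip
We have $A/\nu=\max_TI(T)/H(T)$. Take $y=-\alpha\sqrt{1+\eta}$ in Lemma~\ref{lem:stop}(a), so that the right side is $0$. This gives $\limsup A/\nu\le\alpha\sqrt{1+\eta}$. Part (b) gives $\liminf A/\nu\ge f(y)/f'(y)-y\ge-y$ for every $y>-\alpha$. Letting $\eta\downarrow0$ and $y\downarrow-\alpha$, we obtain $A\sim\alpha\nu$. Thus
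\[
r^*=\frac\lambda{\varepsilon+A}\sim\frac1\alpha\sqrt{\frac\lambda p}.
\]

Now suppose $\kappa_N\to\kappa\in(0,\alpha)$. By Theorem~\ref{thm:exact}, the largest share is the largest $H(T)$ subject to \eqref{eq:scaled}. For such a $T$ and any $y>-\kappa$, part (a) gives
\[
(y+\kappa-o(1))\,H(T)\le u(y,1+\eta).
\]
Letting $\lambda\to\infty$ and then $\eta\downarrow0$ shows that the upper limit of the largest share is at most $f(y)/(y+\kappa)$.

For the lower bound, put $\psi(y)=f(y)-(y+\kappa)f'(y)$. Then $\psi(-\kappa)=f(-\kappa)>0$, and $\psi'(y)=-(y+\kappa)f''(y)<0$ for $y>-\kappa$. Also $\psi(y)\to-\kappa$ as $y\to\infty$. So $\psi$ has a unique zero $y_\kappa>-\kappa$. The derivative of $f(y)/(y+\kappa)$ is $-\psi(y)/(y+\kappa)^2$, so the minimum is attained at $y_\kappa$, and $e(\kappa)=f'(y_\kappa)\in(0,1)$.

For $-\kappa<y<y_\kappa$ we have $f(y)-yf'(y)>\kappa f'(y)$. By part (b), $T_y$ then satisfies \eqref{eq:scaled} for all large $\lambda$, and its share tends to $f'(y)$. Letting $y\uparrow y_\kappa$ gives the matching lower bound. Finally, $T_y$ is the closing rule \eqref{eq:boundary}. \hfill$\square$

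\end{document}
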